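# The oracle complexity of Powell-Hestenes-Rockafellar subproblems for nonconvex quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Powell-Hestenes-Rockafellar (PHR) Augmented Lagrangian has discontinuous second derivatives. We determine the worst-case cost of its subproblems for nonconvex quadratic programs, in oracle calls and uniformly in the dimension. Let $\sigma$ bound the norm of the Hessian of the objective, let $\rho\ge\sigma$ be the penalty parameter, let $\Delta$ bound the initial optimality gap of the subproblem, and let $\varepsilon$ be a small tolerance for the Euclidean norm of its gradient.

For linear inequality constraints whose matrix has norm at most one, every deterministic solver needs order $\sqrt{\sigma\rho}\,\Delta\varepsilon^{-2}$ calls. This holds even if each call supplies the exact Hessian of the Augmented Lagrangian and one product with each data matrix and its transpose. For bound constraints that are known to the solver, every randomized solver that accesses the objective by matrix-vector products needs order $\sigma\Delta\varepsilon^{-2}$ products. The same number is needed to reduce the projected gradient of a bound-constrained quadratic program to $\varepsilon$.

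The hard problems have polynomial size, and first-order methods match both bounds as $\varepsilon\to0$. In contrast, for penalties with bounded Lipschitz second derivatives, known methods solve the subproblem with $O(\varepsilon^{-3/2})$ and $O(\varepsilon^{-7/4})$ calls, respectively.

**Key words:** Nonlinear programming, Augmented Lagrangian methods, inequality constraints, quadratic programming, lower complexity bounds.

## 1 Introduction

Consider the quadratic programming problem

$$\text{Minimize } f(x)=\tfrac12x^TQx+c^Tx\quad\text{subject to } g(x)=Ax-b\le0, \tag{1}$$

where $Q\in\mathbb R^{n\times n}$ is symmetric, possibly indefinite, and $A\in\mathbb R^{m\times n}$. An outer iteration of an Augmented Lagrangian method looks for an approximate stationary point of

$$L(x)=f(x)+\sum_{i=1}^mP(g_i(x),\rho,\mu_i), \tag{2}$$

where $\rho$ is a penalty parameter and $\mu$ estimates the multipliers. Up to an additive constant, the PHR method [22] uses

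$$L(x)=f(x)+\frac\rho2\,\|(g(x)+\mu/\rho)_+\|^2. \tag{3}$$

With equality constraints the corresponding function is quadratic. With inequalities it is piecewise quadratic and its Hessian jumps.

Many smooth functions $P$ have been proposed in order to remove these jumps. Birgin, Castillo and Martínez [2] compared 65 methods, using the truncated-Newton solver of [3] for the subproblems, and PHR came first. They inferred that the jumps do little harm in practice. They also warned that this could depend on the subproblem solver, and left the matter open. This leads to a question that experiments with one solver cannot answer. Are PHR subproblems intrinsically harder than smooth ones, or can a suitable solver always compensate for the jumps?

The benchmark is well known. If a function has Lipschitz gradient and Hessian, a point with gradient norm at most $\varepsilon$ can be found with $O(\varepsilon^{-3/2})$ Hessian evaluations [20], or with $O(\varepsilon^{-7/4})$ gradients [16]; see also [6, 26]. Steepest descent needs order $\varepsilon^{-2}$. The improved rates have been used in Augmented Lagrangian methods for equality constraints [13, 14]. Complexity results that cover inequalities are given in [4, 13].

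Existing lower bounds do not exclude the improved rates for (3). The bounds of order $\varepsilon^{-2}$ in [7, 17, 25] use nonquadratic objectives whose Hessians vary faster and faster as $\varepsilon\to0$. Those in [10] concern a particular class of methods and specially interpolated functions. In all these cases the difficulty is placed in the objective.

The situation is similar for bound constraints. The Newton-conjugate-gradient methods in [21, 24] reach the exponent $7/4$, but for stationarity measures weaker than the norm of the projected gradient. The $O(\varepsilon^{-3/2})$ bound in [9] does not count the work spent on its constrained models.

We show that, in the oracle models of Section 2, the jumps alone destroy both improvements, for exact Newton, truncated-Newton and quasi-Newton solvers alike. We also show that the projected gradient method is worst-case optimal for nonconvex bound-constrained quadratic programming among all randomized matrix-free methods. To our knowledge, neither fact was known.

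Two obstacles distinguish these results from the usual lower bounds. First, the penalty acts on known coordinates, so a hard example cannot simply be rotated. Second, a quadratic objective has no flat regions, and a few random products expose any low-rank structure in it. We overcome the second obstacle by hiding the example in a random matrix of larger norm, whose own directions of negative curvature are blocked by the constraints.

Several ingredients come from earlier work:

- Resisting oracles and chain-like functions are from [18, 7, 8].
- Lower bounds for products with spiked and other random matrices were developed in [23, 5].
- Planting a vector that the spectrum does not reveal is familiar from constrained principal component analysis [1].
- The union bound over short descriptions in Lemma 4 is a device of adaptive data analysis [12].

Section 2 presents the model algorithm and the two lower bounds, which are proved in Sections 3 and 4. Section 5 gives matching upper bounds and the comparison with smooth penalties. Section 6 contains the conclusions.

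**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. The vector of ones is $\mathbf 1$, and $e_i$ is the $i$-th coordinate vector. We write $v_+=\max\{v,0\}$ componentwise.

## 2 Model algorithm and main results

Fix positive numbers $\sigma,\rho,\bar\mu,\Delta,\varepsilon$ with $\rho\ge\sigma$, and take $\mu=\bar\mu\mathbf 1$. All the constraints are penalized. The subproblem is to find $x\in\mathbb R^n$ such that

$$\|\nabla L(x)\|\le\varepsilon, \tag{4}$$

under the assumptions

$$\|Q\|\le\sigma,\qquad L(0)-\inf L\le\Delta. \tag{5}$$

Unless otherwise stated, $L$ is the PHR function (3).

**Algorithm 1** *Model subproblem solver*

The numbers above, the dimensions and the vectors $b$ and $c$ are given.

**Step 1.** *Initialization.* Set $k\leftarrow1$.

**Step 2.** *Computation.* Using everything received so far, either return a point and stop, or choose the $k$-th query.

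**Step 3.** *Oracle call.* Receive the answer to the query. Set $k\leftarrow k+1$ and go to Step 2.

Only oracle calls are counted. Step 2 may use unlimited computation and memory. In a randomized solver, Step 2 is a measurable function of the information received and of a random seed. We consider two models.

**Model N (Newton).** The matrix $A$ satisfies $\|A\|\le1$. A query is a pair $(x,w)\in\mathbb R^n\times\mathbb R^m$. The answer consists of $Qx$, $Ax$, $A^Tw$ and the germ of $L$ at $x$. In particular, it gives $L(x)$, $\nabla L(x)$ and the full Hessian of every quadratic piece of $L$ that contains $x$.

**Model M (matrix-free).** The constraints are finite bounds $\underline b\le x\le\overline b$, known to the solver. A query is a vector $x$, and the answer is $Qx$. One call therefore suffices for a value and gradient of $L$, or for a Hessian-vector product.

In Model M we also allow $\rho=\infty$, which stands for the quadratic program itself. In that case the origin is feasible, the second condition in (5) bounds the gap between $f(0)$ and the optimal value, and (4) is replaced by

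$$\sigma\,\|\mathcal P[x-\nabla f(x)/\sigma]-x\|\le\varepsilon, \tag{6}$$

where $\mathcal P$ is the projection onto the box.

Put $D=\sigma\Delta/\varepsilon^2$. There is an absolute constant $c_0>0$ for which the following two theorems hold.

**Theorem 1.** *Let $\sigma\le\rho<\infty$ and $D\ge1/c_0$. For every deterministic solver in Model N there is a subproblem satisfying (5) on which the solver does not return a point satisfying (4) within*
$$c_0\sqrt{\sigma\rho}\;\Delta\,\varepsilon^{-2}$$
*calls. Its dimensions $n$ and $m$ are bounded by a polynomial in this number.*

**Theorem 2.** *Let $\sigma\le\rho\le\infty$ and $D\ge1/c_0$. For every randomized solver in Model M that makes at most*
$$c_0\,\sigma\Delta\,\varepsilon^{-2}$$
*calls, there is an instance satisfying (5), with $n=O(D^3\log D)$, on which the solver succeeds with probability at most $1/4$.*

**Remark.** The function (3) depends on $b$ and $\mu$ only through $b-\mu/\rho$. So we may construct examples with $\mu=0$ and shift $b$ afterwards. We will also use the rescaling

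$$L(x)=\alpha\,\Phi\big(\sqrt{\lambda/\alpha}\;x\big). \tag{7}$$

It preserves the form (3), and it multiplies values by $\alpha$, gradients by $\sqrt{\alpha\lambda}$ and Hessians by $\lambda$.

## 3 Generation of hard problems with linear constraints

### 3.1 A chain of constraints

Let $d\ge K\ge1$ be integers. Define

$$\varphi(y)=\tfrac12y^2-(y-1)_+^2+(y-140)_+^2$$

and, for $\xi\in\mathbb R^d$,

$$F(\xi)=-8K\xi_1+\sum_{t=1}^d\varphi(\xi_t)+\frac12\sum_{t=1}^{d-1}\Big(K(\xi_t-\xi_{t+1})-\tfrac12\Big)_+^2 .$$

Each variable starts in a shallow well at zero and is pulled into a deeper one by its predecessor. The next lemma says that the gradient stays large until this process reaches the last variable.

**Lemma 1.** *We have $F(0)=0$ and, for all $\xi\in\mathbb R^d$:*

(a) $F(\xi)\ge\|\xi\|^2/4-10^5d$;

(b) $\|\nabla F(\xi)\|\ge\|\xi\|-286d$;

(c) *if $\|\nabla F(\xi)\|^2\le K$, then $\xi_d\ge3$.*

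*Proof.* The derivative $\varphi'(y)$ equals $y$ for $y\le1$, equals $2-y$ on $[1,140]$, and equals $y-278$ for $y\ge140$. Thus $|\varphi'(y)-y|\le278$.

For $1\le t<d$ put $\tau_t=(K(\xi_t-\xi_{t+1})-\frac12)_+$ and $p_t=K\tau_t$. Put also $p_0=8K$ and $p_d=0$. The partial derivatives of $F$ are

$$\pi_t=\varphi'(\xi_t)-p_{t-1}+p_t .$$

(a) For $t\le K$ we have $K\xi_1\le K\xi_t+\sum_{j<K}(\tau_j+\frac12)$. Averaging over these $t$ gives $K\xi_1\le\sum_t|\xi_t|+\sum_{j<K}(\tau_j+\frac12)$. Therefore

$$F(\xi)\ge\sum_t\big(\tfrac12\xi_t^2-286|\xi_t|\big)+\sum_{j<K}\big(\tfrac12\tau_j^2-8\tau_j-4\big)\ge\tfrac14\|\xi\|^2-(286^2+36)d .$$

(b) Since $p_t(\xi_t-\xi_{t+1})\ge0$ for $1\le t<d$, we have $\xi^T\nabla F(\xi)\ge\|\xi\|^2-(8K+278\sqrt d)\|\xi\|$.

(c) Suppose that $\sum_t\pi_t^2\le K$ and $\xi_d<3$. Let $a$ be the last index with $\xi_a\ge140$, and set $a=0$ if there is none. For $j>a$, the inequality $|\pi_j|\le\frac12+\frac12\pi_j^2$ gives

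$$p_{j-1}-p_j\le\tfrac12\pi_j^2+\begin{cases}3/2&\text{if }\xi_j\in(-1,3),\\-1/2&\text{otherwise.}\end{cases} \tag{8}$$

We claim that $p_t\le7.5K$ for $a\le t\le d$. Assume that $p_t>K$, and let $t'>t$ be the first index with $p_{t'}\le K$. The numbers $\xi_{t+1},\dots,\xi_{t'}$ decrease by more than $1/K$ at each step, so at most $4K$ of them lie in $(-1,3)$. Summing (8) over $t<j\le t'$ gives $p_t\le K+6K+K/2$, as claimed.

Since $p_0=8K$, the claim implies $a\ge1$. It also implies $\xi_t-\xi_{t+1}\le8/K$ for $a\le t<d$. Let $a'>a$ be the first index with $\xi_{a'}<3$. Then $8(a'-a)/K>137$, so at least $17K$ indices lie strictly between $a$ and $a'$. Summing (8) over them gives $p_a-p_{a'-1}\le-8K$. Thus $p_{a'-1}\ge8K$, which contradicts the claim. □

Define the affine functions

$$h_{t,1}=\sqrt2(1-\xi_t),\qquad h_{t,2}=\sqrt2(\xi_t-140),\qquad h_{t,3}=K(\xi_t-\xi_{t+1})-\tfrac12,$$

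the last one only for $t<d$. We call $t$ the *level* of the index $j=(t,\cdot)$ and write $h_j(\xi)=B_j\xi-\beta_j$. The matrix $B$ with rows $B_j$ satisfies $\|B\|^2\le4+4K^2\le8K^2$. Since $(y-1)_+^2=(y-1)^2-(1-y)_+^2$,

$$F(\xi)=-8K\xi_1-\tfrac12\|\xi\|^2+2\,\mathbf 1^T\xi-d+\tfrac12\sum_jh_j(\xi)_+^2 .$$

So $F$ is a PHR function, and

$$\nabla F(\xi)=-8Ke_1-\xi+\sum_jB_j^T\big[h_j(\xi)_+-h_j(0)_+\big]. \tag{9}$$

**Remark.** This sparse example is already hard for the usual solvers. If $\xi_t=0$ for $t>k$, then the gradient is supported on the first $k+1$ coordinates. The Hessian is block diagonal, with an identity block on the remaining coordinates. Hence Newton, truncated-Newton, trust-region and cubic-regularization steps add at most one nonzero coordinate, whatever line search follows them. The same holds for BFGS initialized with a multiple of the identity. Started at zero, these methods need at least $d$ iterations to reach $\|\nabla F\|\le\sqrt K$.

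### 3.2 Proof of Theorem 1

Take

$$K=\lfloor\sqrt{\rho/\sigma}\rfloor,\qquad d=K\left\lfloor\frac{D}{3.2\cdot10^6}\right\rfloor,\qquad\delta=\frac1{19200K^2d},\qquad N=\lceil4d/\delta^2\rceil .$$

*The family of problems.* Let $U\in\mathbb R^{2d\times d}$ have orthonormal columns $u_1,\dots,u_d$. For each index $j$, let $v_j\in\mathbb R^N$ be a unit vector that is orthogonal to $\mathbf 1$ and within distance $\delta$ of some coordinate vector. With $\xi=U^Tx$, define

$$\Phi(x)=\tfrac12\|x\|^2-\|\xi\|^2-8K\xi_1+\tfrac12\sum_j\big\|\big((B_j\xi)v_j-\beta_j\mathbf 1\big)_+\big\|^2. \tag{10}$$

This is a PHR function with penalty parameter one. Its objective has Hessian $I-2UU^T$, of norm one, and its constraint matrix has norm $\|B\|$.

Write $\Phi(x)=\frac12\|x-U\xi\|^2+\tilde F(\xi)$. For a real number $y$, the map

$$H(v)=(yv-\beta_j\mathbf 1)_+-(-\beta_j)_+\mathbf 1$$

vanishes at zero and is $|y|$-Lipschitz. Since $v_j\perp\mathbf 1$, the derivative of $\frac12\|(yv_j-\beta_j\mathbf 1)_+\|^2$ with respect to $y$ is $v_j^TH(v_j)$. If $\|v_j-e_i\|\le\delta$, this differs by at most $2\delta|y|$ from

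$$e_i^TH(e_i)=(y-\beta_j)_+-(-\beta_j)_+ .$$

Comparing with (9), we obtain

$$\|\nabla\tilde F(\xi)-\nabla F(\xi)\|\le2\delta\|B\|^2\|\xi\|\le\frac{\|\xi\|}{1200d}. \tag{11}$$

Integrating (11) and using Lemma 1(a) gives $\Phi(0)-\inf\Phi\le10^5d$.

Suppose that $\|\nabla\Phi(x)\|\le\sqrt K/2$. Then $\|\nabla\tilde F(\xi)\|\le\sqrt K/2$, so Lemma 1(b) and (11) give $\|\xi\|\le600d$. By (11) again, $\|\nabla F(\xi)\|\le\sqrt K$. Lemma 1(c) now shows that

$$\|\nabla\Phi(x)\|\le\sqrt K/2\quad\Longrightarrow\quad u_d^Tx\ge3. \tag{12}$$

*The resisting oracle.* Fix $u_1$ and the vectors $v_j$ of level one. This determines $c$, while $b$ does not depend on any choice. Let $w^k_j\in\mathbb R^N$ denote block $j$ of $w^k$. After query $(x^k,w^k)$, for $k<d$, choose

- a unit vector $u_{k+1}$ orthogonal to $u_1,\dots,u_k,x^1,\dots,x^k$;
- for each $j$ of level $k+1$, an admissible $v_j$ orthogonal to $w_j^1,\dots,w_j^k$.

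To see that the second choice is possible, let $\Pi$ be the orthogonal projector onto the span of $\mathbf 1,w_j^1,\dots,w_j^k$. Its trace is at most $d$, so $\|\Pi e_i\|^2\le d/N$ for some $i$. The normalization of $e_i-\Pi e_i$ is within $2\sqrt{d/N}\le\delta$ of $e_i$.

Whatever later choices are made, we have $u_t^Tx^k=0$ for $t>k$, and $v_j^Tw_j^k=0$ for all levels above $k$. So the three products in the $k$-th answer are already determined.

The germ is also determined. Near $x^k$, the penalty terms with indices $(t,2)$ and $(t,3)$ vanish for $t>k$. The term with index $(t,1)$ equals $\xi_t^2+N$, which cancels the term $-\xi_t^2$ in (10). Hence the germ involves only vectors that are already fixed.

Treat the returned point as one more query. If the solver has made at most $d-2$ calls, this point is orthogonal to $u_d$. By (12), its gradient norm exceeds $\sqrt K/2$.

*Scaling.* Apply (7) with $\lambda=\sigma/8$ and $\alpha=32\varepsilon^2/(K\sigma)$. Written with penalty parameter $\rho$, the resulting function has $\|Q\|\le\sigma$ and $\|A\|^2\le8K^2\lambda/\rho\le1$. Its gap is at most $10^5d\alpha\le\Delta$, and (4) becomes $\|\nabla\Phi\|\le\sqrt K/2$. Finally, $d-2\ge c_0\sqrt{\rho/\sigma}\,D$ if $c_0$ is small enough, while $n=2d$ and $m\le3dN$. □

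**Remark.** If $\varepsilon\le(\bar\mu/8)\sqrt{\sigma/\rho}$, then after the shift of $b$ the origin is feasible for the underlying quadratic program. So the difficulty is not caused by infeasibility.

## 4 Generation of hard problems with bounds

### 4.1 A random quadratic program

Put $\eta=1/200$. Choose an integer $C\ge1$ such that

$$10\sqrt{6q\log(e/q)}\le\eta/2+Cq/4\qquad\text{for all }q\in(0,1]. \tag{13}$$

This is possible because the left side is bounded and tends to zero with $q$. Define the absolute constants

$$r=22000\,C,\qquad\Lambda=4C+62,\qquad\sigma_0=1000\Lambda^2 .$$

For an integer $d\ge3$, let $s=\lceil C_1d^2\log d\rceil$, where $C_1$ is a sufficiently large absolute constant. In this section $N=rs$ and $n=dN$. A vector $x\in\mathbb R^n$ consists of blocks $x_1,\dots,x_d\in\mathbb R^N$, and we write $\|x\|_*=\max_t\|x_t\|$.

Divide the coordinates of each block into $s$ groups of size $r$. Independently in every group, mark one coordinate uniformly at random. Let $\chi_t\in\{0,1\}^N$ indicate the marked coordinates of block $t$, and put

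$$u_t=\chi_t-\mathbf 1/r,\qquad\text{so that}\qquad\|u_t\|^2=s(1-1/r).$$

Let $G_2,\dots,G_d$ be $N\times N$ matrices whose entries are independent centered Gaussian variables of variance $100/N$, independent of the marks. Define $M_t=u_tu_{t-1}^T/s+G_t$ and

$$f(x)=\sum_{t=1}^d\Big[\tfrac14\mathbf 1^Tx_t+\frac{2C}N(\mathbf 1^Tx_t)^2\Big]-u_1^Tx_1-\sum_{t=2}^dx_t^TM_tx_{t-1}. \tag{14}$$

The linear coefficient is $c=\frac14\mathbf 1-\hat u$, where $\hat u=(u_1,0,\dots,0)$. The bracketed terms make it unprofitable to follow the noise inside the unit box. The rank-one terms make it profitable to raise the marked coordinates, one block after another.

**Lemma 2.** *With probability at least $0.9$, the following hold for every $t$: $\|G_t\|\le30$, and*

$$|y^TG_tz|\le\eta J+CJ^2/N \tag{15}$$

*whenever $s\le J\le N$, $y,z\in[0,1]^N$, $\mathbf 1^Ty\le J$ and $\mathbf 1^Tz\le J$.*

*Proof.* An $N\times N$ standard Gaussian matrix has norm at most $3\sqrt N$, except with probability $e^{-N/2}$ [11].

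Let $j\in[s,N]$ be an integer. The extreme points of $\{y\in[0,1]^N\mid\mathbf 1^Ty\le j\}$ are binary vectors, and there are at most $(eN/j)^j$ of them. For two such vectors, $y^TG_tz$ has variance at most $100j^2/N$. The Gaussian tail bound and a union bound show that

$$|y^TG_tz|\le10j\sqrt{6(j/N)\log(eN/j)}$$

for all these pairs, except with probability $2(eN/j)^{-j}\le2e^{-j}$. By bilinearity, the bound extends to the whole polytope. Taking $j=\lceil J\rceil\le2J$ and using (13) gives (15). The total failure probability is at most $d(e^{-N/2}+4e^{-s})\le0.1$. □

Call the instance *regular* if the conclusions of Lemma 2 hold. The Hessian $Q$ of (14) is block tridiagonal, with diagonal blocks of norm $4C$. For a regular instance, its off-diagonal blocks have norm at most $31$. Consequently

$$\|Q\|\le\Lambda,\qquad\|Qx\|_*\le\Lambda\|x\|_* . \tag{16}$$

### 4.2 Approximate stationary points

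For $\sigma_0\le\rho'<\infty$, define the PHR function

$$\Phi(x)=f(x)+\frac{\rho'}2\operatorname{dist}\Big(x-\frac{\mathbf 1}{4\rho'},\,[0,1]^n\Big)^2 .$$

In this section $\mathcal P$ is the projection onto $[0,1]^n$. Put

$$z(x)=\mathcal P[x-\mathbf 1/(4\rho')],\qquad R(x)=\|\nabla\Phi(x)\| .$$

For $\rho'=\infty$, let $\Phi$ be the restriction of $f$ to $[0,1]^n$, and put

$$z(x)=\mathcal P[x-\nabla f(x)/\sigma_0],\qquad R(x)=\sigma_0\|z(x)-x\| .$$

**Lemma 3.** *Let the instance be regular and let $\sigma_0\le\rho'\le\infty$. Then:*

(a) $\Phi(0)-\inf\Phi\le3ds$;

(b) *if $R(x)\le\eta\sqrt s/2$, then $z=z(x)$ satisfies $\|z_d\|\le3\sqrt s$ and $u_d^Tz_d\ge0.4s$.*

*Proof.* For $z\in[0,1]^n$ write $J_t=\mathbf 1^Tz_t$ and $\zeta_t=u_t^Tz_t/s$, with $\zeta_0=1$ and $\zeta_{d+1}=0$. Both $\chi_t^Tz_t$ and $J_t/r$ lie in $[0,s]$, so $|\zeta_t|\le1$. Also, $\|z_t\|^2\le J_t$.

(a) Apply (15) to $z_t^TG_tz_{t-1}$ with $J=\max\{J_t,J_{t-1},s\}$, and sum over $t$. This gives

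$$f(z)\ge(\tfrac14-2\eta)\sum_tJ_t-ds(1+\eta+C/r)\ge\tfrac15\|z\|^2-2ds, \tag{17}$$

which settles the case $\rho'=\infty$.

For finite $\rho'$, put $z=z(x)$ and $v=x-z$. Direct expansion yields

$$\Phi(x)-\Phi(0)=f(z)+z^TQv-\hat u^Tv+\tfrac12v^TQv+\tfrac12\rho'\|v\|^2 .$$

We have $|z^TQv|\le\frac15\|z\|^2+\frac54\Lambda^2\|v\|^2$ and $|\hat u^Tv|\le s+\frac14\|v\|^2$. Since $\rho'\ge1000\Lambda^2$, part (a) follows from (17).

(b) We first show that there is a vector $E$ such that

$$(\nabla f(z)-E)^T(z'-z)\ge0\ \ \text{ for all }z'\in[0,1]^n,\qquad\|E\|_*\le\eta(\sqrt s+\|z\|_*). \tag{18}$$

If $\rho'=\infty$, take $E=(\sigma_0I-Q)(x-z)$, whose norm is at most $2R(x)$.

If $\rho'$ is finite, the vector $\rho'v-\frac14\mathbf 1$ is normal to the box at $z$, and

$$\nabla\Phi(x)=\nabla f(z)+Qv+(\rho'v-\tfrac14\mathbf 1)=Qz+Qv-\hat u+\rho'v .$$

Take $E=\nabla\Phi(x)-Qv$. By the last expression and (16),

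$$(\rho'-\Lambda)\|v\|_*\le2\sqrt s+\Lambda\|z\|_* .$$

Hence $\|Qv\|_*\le\frac\eta2(\sqrt s+\|z\|_*)$, and (18) holds in this case too.

Block $t$ of the gradient is

$$\nabla_tf(z)=\Big(\frac14+\frac{4CJ_t}N\Big)\mathbf 1-(\zeta_{t-1}+\zeta_{t+1})u_t-G_tz_{t-1}-G_{t+1}^Tz_{t+1}, \tag{19}$$

where the terms containing $G_1$ or $G_{d+1}$ are absent.

*No block is large.* Let $J=\max_tJ_t$ be attained at $t$, and suppose that $J\ge s$. In (18), obtain $z'$ by replacing $z_t$ with zero. By (15) and (19),

$$\tfrac14J+\frac{4CJ^2}N-2s-2\Big(\eta J+\frac{CJ^2}N\Big)\le z_t^T\nabla_tf(z)\le z_t^TE_t\le2\eta J .$$

Thus $0.23J\le2s$. In all cases, therefore,

$$J_t\le9s,\qquad\|z\|_*\le3\sqrt s,\qquad\|E\|_*\le4\eta\sqrt s,\qquad\zeta_t\ge-9/r .$$

*Every block is raised.* We prove by induction that $\zeta_t\ge\frac12-9/r$ for $0\le t\le d$. This is true for $t=0$. Assume it for $t-1$. Let $y$ equal $\mathbf 1-z_t$ on the marked coordinates of block $t$ and zero elsewhere, and put

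$$Y=\mathbf 1^Ty=s-\chi_t^Tz_t .$$

Then $u_t^Ty=(1-1/r)Y$ and $\|y\|\le\sqrt s$. In (18), obtain $z'$ by replacing $z_t$ with $z_t+y$. Using (19), and (15) with $J=9s$, we get

$$\begin{aligned}0&\le\Big(\frac14+\frac{36C}r\Big)Y-\Big(\frac12-\frac{18}r\Big)\Big(1-\frac1r\Big)Y+2\Big(9\eta+\frac{81C}r\Big)s+4\eta s\\&\le-\frac Y4+\Big(22\eta+\frac{198C+19}r\Big)s\ \le\ -\frac Y4+0.12s .\end{aligned}$$

So $\chi_t^Tz_t\ge s/2$, which completes the induction. In particular, $\zeta_d\ge0.4$. □

### 4.3 What the products reveal

**Lemma 4.** *Let a randomized algorithm know $c$ and make $d-1$ adaptive products with the Hessian of (14). Let $\Pi$ be the orthogonal projector onto the span of the last blocks of its queries. Then $\|\Pi u_d\|^2\le s/r$ with probability at least $0.9$, over the instance and the seed.*

*Proof.* Put $X=s/r$ and $\kappa=\sqrt N/(10s)$, so that $\kappa^2X=1/100$.

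*Step 1. Reduction to a game.* For the $k$-th query and each $t$, choose a unit vector $q_t^k$ orthogonal to $q_t^1,\dots,q_t^{k-1}$, such that block $t$ of the query lies in the span of $q_t^1,\dots,q_t^k$. It is enough to supply the products $M_tq_{t-1}^k$ and $M_t^Tq_t^k$ in round $k$. We supply them one at a time. Write

$$a_t^k=u_t^Tq_t^k .$$

Consider the product $M_tq_{t-1}^k$. Let $\Pi'$ project onto the span of the vectors to which $M_t^T$ has already been applied. The component $\Pi'M_tq_{t-1}^k$ is known from those products. Conditionally on the marks and on the past, the part of $G_t$ orthogonal to all previous left and right query vectors keeps its original Gaussian distribution. Hence the other component has the conditional law of

$$\frac{10}{\sqrt N}(I-\Pi')\big(\kappa a_{t-1}^ku_t+Z\big),$$

where $Z$ is a fresh standard Gaussian vector. The transposed products have the symmetric description.

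Now consider the following game. The player knows $u_1$. In round $k$ it chooses the vectors $q_t^k$. It then receives $u_{k+1}$ and, for every ordered pair $(t,t')$ with $|t-t'|=1$ and $t,t'>k$, the observation

$$\kappa\,a_{t'}^k\,u_t+Z_{t,t'}^k, \tag{20}$$

where the vectors $Z_{t,t'}^k$ are independent and standard Gaussian.

For all other adjacent pairs, the player knows both $u_t$ and $u_{t'}$ and can generate (20) itself. So it can simulate the algorithm, with the correct joint law of marks and queries. Say that the player *wins* if

$$\sum_{k<t}(a_t^k)^2>X\quad\text{for some }t .$$

It suffices to show that the player wins with probability at most $0.1$.

*Step 2. Fixed coefficients.* Call a table $(\hat a_t^k)_{k<t}$ *admissible* if $\sum_k(\hat a_t^k)^2\le X$ for every $t$. Fix such a table and use it in place of the numbers $a_{t'}^k$ in (20). Winning is still defined by the true inner products. We claim that in this modified game

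$$\Pr(\text{win})\le d\,2^{d+1}e^{-X/8}. \tag{21}$$

Fix $t$. Condition on the seed, on all the observations (20), and on all $u_j$ with $j\ne t$. This determines $q_t^1,\dots,q_t^{t-1}$, because they are chosen before $u_t$ is disclosed. Let $\Pi_t$ project onto their span.

The observations of $u_t$ have fixed coefficients. Their squares add up to a number $\gamma^2\le2\kappa^2X=1/50$. Multiplying each observation by its coefficient and adding gives the sufficient statistic

$$h=\gamma^2u_t+\gamma Z,$$

with $Z$ standard Gaussian. Since $\|u_t\|$ is constant, the marks in different groups are conditionally independent. Within a group, coordinate $i$ is marked with conditional probability $p_i=e^{h_i}/\sum_je^{h_j}$.

Let $i_*$ be the marked coordinate of a group, and let $\bar h$ be the average of $h$ over that group. The arithmetic-geometric mean inequality gives $p_{i_*}\le e^{h_{i_*}-\bar h}/r$. The variable $h_{i_*}-\bar h$ is Gaussian, with mean and variance both equal to $\gamma^2(1-1/r)$. Since $\mathbb E\|p\|^2=\mathbb E\,p_{i_*}$, we obtain

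$$\mathbb E\|p-\mathbf 1/r\|^2=\mathbb E\,p_{i_*}-\frac1r\le\frac{e^{3\gamma^2/2}-1}r\le\frac{0.04}r .$$

Let $\bar u$ be the conditional mean of $u_t$. Then $\|\bar u\|^2$ is a sum of $s$ independent variables in $[0,1]$, one for each group, and its expectation is at most $0.04X$. Using $e^y\le1+2y$ on $[0,1]$, we get $\mathbb E\,e^{\|\bar u\|^2}\le e^{0.08X}$. Therefore

$$\Pr(\|\bar u\|^2>X/4)\le e^{-X/8}. \tag{22}$$

Next, let $q\in\mathbb R^N$. Within a group, the squared range of the entries of $q$ is at most twice their sum of squares. Hoeffding's lemma therefore gives, conditionally,

$$\mathbb E\,e^{q^T(u_t-\bar u)}\le e^{\|q\|^2/4}.$$

Take $q=\Pi_tZ'$ and average over an independent standard Gaussian vector $Z'$. This yields $\mathbb E\,e^{\|\Pi_t(u_t-\bar u)\|^2/2}\le2^{d/2}$, and so

$$\Pr\big(\|\Pi_t(u_t-\bar u)\|^2>X/4\big)\le2^{d/2}e^{-X/8}. \tag{23}$$

Outside the events in (22) and (23), we have $\|\Pi_tu_t\|^2\le X$. A union bound over $t$ proves (21).

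*Step 3. Removing adaptivity.* Let $\tau=1/(d\sqrt r)$. In the *rounded game*, each $a_{t'}^k$ in (20) is rounded toward zero to a multiple of $\tau$.

There are at most $2d^2$ observations, and rounding changes the mean of each by at most $\kappa\tau\sqrt s$ in norm. By the chain rule, the relative entropy between the joint laws of marks, seed and observations in the original and rounded games is at most $d^2\kappa^2\tau^2s=1/100$. By Pinsker's inequality, the two winning probabilities differ by less than $0.08$.

Suppose that the player wins the rounded game. Let $k_*$ be the first round in which one of the partial sums in the definition of winning exceeds $X$. Form a table from the rounded coefficients of the rounds before $k_*$, followed by zeros. This table is admissible. With the same marks, noise and seed, the game with this fixed table has the same queries up to and including round $k_*$. So the player wins that game too.

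There are at most $(2\sqrt X/\tau+1)^{d^2}\le(3d\sqrt s)^{d^2}$ admissible tables with entries in $\tau\mathbb Z$. By (21), the probability of winning the rounded game is at most

$$(3d\sqrt s)^{d^2}\,d\,2^{d+1}e^{-s/(8r)} .$$

For $s=\lceil C_1d^2\log d\rceil$ with $C_1$ large enough, this is at most $0.02$ for every $d\ge3$. □

### 4.4 Proof of Theorem 2

Take

$$\lambda=\frac\sigma{\sigma_0},\qquad\rho'=\frac\rho\lambda\ge\sigma_0,\qquad d=\left\lfloor\frac{\eta^2D}{12\sigma_0}\right\rfloor,\qquad\alpha=\frac{4\varepsilon^2}{\eta^2s\lambda},$$

and apply (7) to $\Phi$. By (16) and Lemma 3(a), every regular instance satisfies (5). The stopping test (4), or (6), becomes $R(x)\le\eta\sqrt s/2$. If $c_0$ is small enough, the solver makes at most $d-3$ calls.

Let $x$ be the returned point. Use at most one more call to compute $z(x)$, and then use $z(x)$ as a further query. If the instance is regular and the solver succeeds, Lemma 3(b) gives

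$$\|\Pi u_d\|^2\ge\frac{(0.4s)^2}{9s}>\frac sr .$$

By Lemma 4, this has probability at most $0.1$. By Lemma 2, the probability of success conditional on regularity is then at most $1/9$. So on some regular instance the solver succeeds with probability less than $1/4$. Its dimension is $n=drs=O(D^3\log D)$. □

## 5 Comparison of penalty functions

### 5.1 Matching upper bounds for PHR

The following bounds are known in substance; see [6, 15, 19]. We include a proof to show that Theorems 1 and 2 are sharp.

**Theorem 3.** *Assume (5) and $\rho\ge\sigma$. In Model N, a deterministic solver that uses only values and gradients needs $O\big(\sqrt{\rho/\sigma}\,[D+\log(2\rho/\sigma)]\big)$ calls. In Model M, including $\rho=\infty$, a deterministic solver needs at most $1+8D$ calls.*

*Proof.* In Model N, put $x^0=0$ and $L_j(x)=L(x)+\sigma\|x-x^j\|^2$. This function is $\sigma$-strongly convex and has a $4\rho$-Lipschitz gradient. So $k$ steps of Nesterov's method [19] multiply its optimality gap by at most $2\exp(-k\sqrt{\sigma/(4\rho)})$. Starting at $x^j$, halve the gap in $O(\sqrt{\rho/\sigma})$ steps, and call the result $x^{j+1}$.

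The decrease of $L$ from $x^j$ to $x^{j+1}$ is at least that of $L_j$. Hence, within $1+64D$ stages, one stage decreases $L_j$ by at most $\varepsilon^2/(64\sigma)$. The initial gap of that stage is at most $\varepsilon^2/(32\sigma)$. Its minimizer $x^*$ therefore satisfies

$$\|x^*-x^j\|\le\frac\varepsilon{4\sigma},\qquad\|\nabla L(x^*)\|=2\sigma\|x^*-x^j\|\le\frac\varepsilon2 .$$

Another $O(\sqrt{\rho/\sigma}\log(2\rho/\sigma))$ steps give a point within $\varepsilon/(4\rho)$ of $x^*$. Since $\nabla L$ is $2\rho$-Lipschitz, this point satisfies (4).

In Model M, let $\psi$ be the known convex penalty, or the indicator function of the box if $\rho=\infty$. Starting at zero, iterate

$$x^+=\arg\min_y\Big\{\nabla f(x)^T(y-x)+\frac\sigma2\|y-x\|^2+\psi(y)\Big\}.$$

Each step uses one call and decreases $f+\psi$ by at least $\frac\sigma2\|x^+-x\|^2$. Within $1+8D$ steps we therefore have $\|x^+-x\|\le\varepsilon/(2\sigma)$. If $\rho=\infty$, then $x$ satisfies (6). Otherwise $\nabla L(x^+)=(Q-\sigma I)(x^+-x)$, so $x^+$ satisfies (4). □

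### 5.2 Smooth penalty functions

**Definition.** For fixed $\rho$ and $\bar\mu$, we call a penalty *smooth* if $P(\cdot,\rho,\bar\mu)$ has a second derivative that is bounded by some $\Gamma_1$ and is Lipschitz with some constant $\Gamma_2$.

An example is the function called $P_3$ in [2], which equals $\mu y+\mu\rho y^2$ for $y\ge0$ and $\mu y/(1-\rho y)$ for $y\le0$. It has $\Gamma_1=2\bar\mu\rho$ and $\Gamma_2=6\bar\mu\rho^2$. Another example is the combination $(P_5,\theta_{14})$, one of the four finalists of that study.

**Corollary 1.** *Fix $\sigma\le\rho<\infty$, $\bar\mu$ and $\Delta$. Assume (5) for the Augmented Lagrangian (2) being used. As $\varepsilon\to0$, the optimal worst-case number of calls needed for (4), over all dimensions, is as in Table 1.*

| Penalty | Model N, deterministic | Model M, deterministic or randomized |
|---|---|---|
| PHR | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |
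| Smooth | $O(\varepsilon^{-3/2})$ | $O(\varepsilon^{-7/4})$ |

Table 1: Cost of one subproblem. Randomized solvers must succeed with probability at least $1/2$.

*Proof.* The first row follows from Theorems 1–3. For a smooth penalty,

$$\nabla^2L(x)=Q+A^T\operatorname{diag}\big(P''(g_i(x),\rho,\bar\mu)\big)A .$$

So $\nabla L$ has Lipschitz constant $\ell_1=\sigma+\Gamma_1\|A\|^2$, and $\nabla^2L$ has Lipschitz constant $\ell_2=\Gamma_2\|A\|^3$. In both models $\|A\|\le\sqrt2$. For such functions and small $\varepsilon$, cubic regularization attains (4) in $O(\ell_2^{1/2}\Delta\varepsilon^{-3/2})$ iterations [20]. The deterministic restarted accelerated gradient method attains it with $O(\ell_1^{1/2}\ell_2^{1/4}\Delta\varepsilon^{-7/4})$ gradients [16]. □

### 5.3 The complete method

Cheaper subproblems do not necessarily give a cheaper method. The next result applies to every choice of penalty function, multiplier estimate and parameter update.

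**Corollary 2.** *Let $D\ge1/c_0$, and consider the bound-constrained quadratic programs of Model M with $\rho=\infty$. Suppose that a method returns, with probability at least $1/2$ on each of them, a point $x$ and multipliers $\nu\ge0$ such that*

$$\|\nabla f(x)+A^T\nu\|\le\varepsilon/2,\qquad\|\min\{\nu,-\sigma g(x)\}\|\le\varepsilon/2. \tag{24}$$

*Then its worst-case number of products with $Q$ exceeds $c_0\sigma\Delta\varepsilon^{-2}$.*

*Proof.* Fix a coordinate $i$. Let $\nu^+,\nu^-$ be the multipliers of its upper and lower bounds, and let $s^+,s^-$ be the corresponding components of $-\sigma g(x)$. Put $\omega^\pm=\min\{\nu^\pm,s^\pm\}$.

The $i$-th component of $\sigma(\mathcal P[x+A^T\nu/\sigma]-x)$ is the median of $-s^-$, $\nu^+-\nu^-$ and $s^+$. It lies between $\min\{\omega^+,-\omega^-\}$ and $\max\{\omega^+,-\omega^-\}$. Hence this vector has norm at most $\varepsilon/2$. Since $\mathcal P$ is nonexpansive, (24) implies (6), and Theorem 2 applies. □

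## 6 Conclusions

The discontinuity of the second derivatives of PHR has a worst-case cost that no solver in our models can avoid. For nonconvex quadratic programs, the exponent of the subproblem is $2$, whereas smooth penalties allow $3/2$ with Hessians and $7/4$ without them. In this respect Newton solvers have no advantage over quasi-Newton solvers.

The advantage of smoothing is nevertheless confined to the subproblem, at least for matrix-free methods and the stopping test (24). Under that test, no Augmented Lagrangian improves on the order $\varepsilon^{-2}$, even when the only constraints are bounds.

The following limitations should be kept in mind.

1. The constants are very large, and so are the hard problems. Large dimension is unavoidable, since $n$ calls reveal $Q$ and $A$. The median problem tested in [2] has five variables and six constraints, so our theorems do not conflict with those experiments.

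2. Theorem 1 concerns deterministic solvers. Neither theorem restricts a method that reads all the entries of $Q$ and $A$ and then performs arbitrary computations.

3. Table 1 compares different functions, each under the same bound on its own initial gap. The constants for smooth penalties depend on $\rho$ and $\bar\mu$.

4. All residuals are Euclidean. Corollary 2 measures complementarity by a minimum, and it makes no claim about the weaker componentwise product test used in [2].
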